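# A direct proof of the convergence rate for density estimation with differential regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the consistency theorem of Ferraccioli, Arnone, Finos, Ramsay and Sangalli (2021) for the likelihood density estimator with Laplacian penalty on a bounded planar domain. The theorem bounds the symmetrized Kullback–Leibler error by $O_P(n^{-1}\lambda^{-1/2}+\lambda)$. It assumes a variance comparison condition and, implicitly, that the true log-density lies in the estimation space of $H^2$ functions with zero normal derivative. The known proof uses an auxiliary estimator, a simultaneous diagonalization and Weyl's law. Ours needs none of these. It combines the first-order condition with one supremum-norm inequality, which we prove in a few lines, and it gives a finite-sample bound on Lipschitz domains. We also show that the variance condition holds with probability tending to one when $\lambda\to0$ and $n\lambda\to\infty$, and that the rate can fail without the boundary condition.

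**Keywords:** differential regularization; penalized likelihood; Kullback–Leibler distance; Sobolev inequality.

## 1 Introduction

Roughness penalties are a classical way of making maximum likelihood usable for nonparametric density estimation. Ferraccioli et al. (2021) penalize the Laplacian of the log-density, which lets the estimate follow the geometry of a planar region with holes or concavities. Their main theoretical result, Theorem 3.2 of that paper, states that the estimator is consistent and gives its rate of convergence.

Their proof adapts that of Gu and Qiu (1993), which builds on Silverman (1982) and is also presented in Gu (2013, Chapter 9). One introduces a second estimator $g_*$, which minimizes a quadratic approximation of the likelihood. One then diagonalizes the variance and the penalty simultaneously, obtains the growth of the eigenvalues from Weyl's law, and estimates series for the bias and variance of $g_*$. Further arguments compare $g_*$ with the actual estimator and return to the Kullback–Leibler distance.

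Other approaches to penalized estimators are available. Van de Geer (2000) combines a basic inequality with entropy bounds for empirical processes. Marteau-Ferey et al. (2019) use self-concordance, with a stronger requirement on the sample size and with the effective dimension as an input. The work closest to ours in method is that of Eggermont and LaRiccia (2006, 2009) on univariate smoothing splines. They control random sums through point evaluation in a Sobolev norm scaled by the smoothing parameter, and we take this idea from them.

In this paper we work with the estimator itself. Its first-order condition bounds the error by one linear functional of the empirical measure. The second moment of this functional is controlled by a supremum-norm inequality of the type of Agmon (2010). We prove that inequality directly, by the truncation method of Stampacchia (1965) in the form found in Ladyzhenskaya and Ural'tseva (1968, Chapter 2). These devices are classical. The contribution is their combination into a proof that needs no auxiliary estimator, spectral theory, elliptic regularity or entropy bound.

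Section 2 sets out the problem. Section 3 states the theorem and two complements on its assumptions, and Section 4 discusses what remains open. The entire proof of the theorem is in Appendix A. Appendices B and C concern only the complements.

## 2 The estimator and its function space

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain, for instance one with $C^2$ or polygonal boundary, possibly with holes. Integrals are over $\Omega$, and $\|\cdot\|$ is the norm of $L^2(\Omega)$. Let $\boldsymbol x_1,\dots,\boldsymbol x_n$ be independent draws from a density $f_0=e^{g_0}$, and write
$$P_nv=\frac1n\sum_{i=1}^n v(\boldsymbol x_i),\qquad Pv=\int vf_0 .$$
For $\lambda>0$, the estimator $\hat g$ minimizes
$$L(g)=-P_ng+\int e^g+\lambda\|\Delta g\|^2\quad\text{over}\quad V=\Big\{g\in H^2(\Omega):\frac{\partial g}{\partial\nu}=0\text{ on }\partial\Omega\Big\}.\tag{1}$$
As in the original theorem, the minimizer is taken as given. Its existence is a separate result (Ferraccioli et al., 2021, Theorem 3.1), and our arguments apply to any minimizer.

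We use three textbook facts about Sobolev spaces.

- **(F1)** Functions in $H^2(\Omega)$ are bounded and continuous, and there is a constant $S=S(\Omega)$ such that $\|w\|\le S\int(|w|+|\nabla w|)$ for all $w\in W^{1,1}(\Omega)$ (Adams, 1975, Theorem 5.4).
- **(F2)** If $v\in V$ and $w\in H^1(\Omega)$, then $\int\nabla v\cdot\nabla w=-\int w\,\Delta v$ (Green's formula; Grisvard, 1985, Section 1.5).
- **(F3)** If $v\in H^1(\Omega)$ and $t\in\mathbb R$, then $(v-t)_+\in H^1(\Omega)$, with gradient $\mathbf 1_{\{v>t\}}\nabla v$ (Gilbarg and Trudinger, 2001, Lemma 7.6).

## 3 Theoretical results

### 3.1 Consistency and rate of convergence

The error is measured by the symmetrized Kullback–Leibler distance
$$D_{sKL}(\hat g,g_0)=\int(e^{\hat g}-e^{g_0})(\hat g-g_0).$$
For bounded $g$, let $\mathrm{Var}_g(v)$ be the variance of $v$ under the density $e^g/\int e^g$.

**Assumption 1.** The true log-density $g_0$ belongs to $V$. In particular it is bounded, and $a=\inf f_0>0$.

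**Assumption 2.** There are a constant $c>0$ and a convex set $B_0$ of bounded functions, containing $g_0$ and $\hat g$, such that $\mathrm{Var}_g(v)\ge c\,\mathrm{Var}_{g_0}(v)$ for all $g\in B_0$ and $v\in V$.

Since $V$ is dense in $L^2(\Omega)$, the inequality then holds for all $v\in L^2(\Omega)$.

These assumptions differ from the printed ones of Ferraccioli et al. (2021) in two respects. First, their Assumption 2 also requires $B_0$ to contain $g_*$, which we do not need. Second, their Assumption 1 mentions only that $g_0$ is bounded and $\|\Delta g_0\|<\infty$. Their proof, however, varies $\hat g$ in the direction $\hat g-g_0$, which presupposes $g_0\in V$. Proposition 3.3 shows that the rate is false if the boundary condition is omitted. As in Gu and Qiu (1993), the order of the random error is understood in probability.

**Theorem 3.1.** *Let Assumption 1 hold and let $0<\lambda\le1$. There is a random variable $Z$ with $\mathbb EZ^2\le 36S^2n^{-1}\lambda^{-1/2}$ such that, for every sample satisfying Assumption 2,*
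$$D_{sKL}(\hat g,g_0)\le\frac{Z^2}{2b}+2\lambda\|\Delta g_0\|^2,\qquad b=\min\{1,ca/2\}.\tag{2}$$
*In particular, suppose that $\lambda\to0$, that $n\lambda^{1/2}\to\infty$, and that Assumption 2 holds with a fixed $c$ with probability tending to one. Then $\hat g$ is consistent and*
$$D_{sKL}(\hat g,g_0)=O_P\big(n^{-1}\lambda^{-1/2}+\lambda\big).\tag{3}$$

*Proof.* See Appendix A. □

### 3.2 Role of the assumptions

The next two results are not used for Theorem 3.1. We say that Assumption 2 holds in its *original form* if $B_0$ also contains the minimizer $g_*$ over $V$ of
$$L_*(g)=-P_ng+1+Pg+\tfrac12\mathrm{Var}_{g_0}(g-g_0)+\lambda\|\Delta g\|^2 .$$
This functional is unchanged by adding constants to $g$, so we normalize $g_*$ by $Pg_*=Pg_0$.

**Proposition 3.2.** *Under Assumption 1, if $\lambda\to0$ and $n\lambda\to\infty$, then Assumption 2 holds in its original form, with $c=e^{-4}$, with probability tending to one.*

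*Proof.* See Appendix B. □

Thus the choice $\lambda=n^{-2/3}$ gives the rate $n^{-2/3}$ under Assumption 1 alone. Without the boundary condition, consistency survives but the rate does not.

**Proposition 3.3.** *(i) If Assumption 1 is replaced by boundedness of $g_0$, the remaining hypotheses of (3) still imply that $D_{sKL}(\hat g,g_0)\to0$ in probability.*

*(ii) Let $\Omega=(0,1)^2$ and $\lambda=n^{-2/3}$, and let $g_0(x_1,x_2)=x_1-\log(e-1)$, which is bounded and harmonic. There is $\kappa>0$ such that, with probability tending to one, Assumption 2 holds in its original form with $c=e^{-4}$ and $D_{sKL}(\hat g,g_0)\ge\kappa n^{-1/2}$. Hence (3) fails.*

*Proof.* See Appendix C. □

## 4 Discussion and open directions

In our proof the domain enters only through (F1)–(F3), and its effect on the stochastic term is summarized by the Sobolev constant $S$. Assumption 2 is used once, on the segment from $g_0$ to $\hat g$.

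We do not determine whether Assumption 2 can be dropped when $n\lambda^{1/2}\to\infty$ but $n\lambda$ stays bounded. Also, like the original theorem, our results concern the minimizer over $V$ and not its finite element approximation.

## A Proof of Theorem 3.1

For $0<\lambda\le1$, set
$$\|v\|_\lambda^2=\|v\|^2+\lambda\|\Delta v\|^2,\qquad K=36S^2\lambda^{-1/2},\qquad Z=\sup_{v\in V,\ \|v\|_\lambda\le1}|(P_n-P)v| .$$
We need two lemmas, neither of which uses Assumption 1 or 2.

**Lemma A.1.** *Every $v\in V$ satisfies $\|v\|_\infty^2\le K\|v\|_\lambda^2$.*

*Proof.* Changing sign if necessary, we may assume that $M=\sup v=\|v\|_\infty>0$. For $0<t<M$, let $w=(v-t)_+$ and let $m(t)>0$ be the area of $\{v>t\}$. Apply (F1) and Cauchy–Schwarz on $\{v>t\}$, then $w^2\le vw$, (F3) and (F2):
$$\|w\|^2\le2S^2m(t)\int(w^2+|\nabla w|^2)\le2S^2m(t)\int(v-\Delta v)\,w\le A\,m(t)\,\|w\|,$$
where $A=2S^2\|v-\Delta v\|$. Therefore
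$$\varphi(t):=\int_t^M m(s)\,ds=\int w\le m(t)^{1/2}\|w\|\le A\,m(t)^{3/2}.$$
The function $\varphi$ is positive and Lipschitz on $(0,M)$, and $-(3\varphi^{1/3})'=m\varphi^{-2/3}\ge A^{-2/3}$ almost everywhere. Integrating over $(M/2,M)$ and using Chebyshev's inequality,
$$\frac M2\le3A^{2/3}\varphi(M/2)^{1/3}\le3A\,m(M/2)^{1/2}\le\frac{6A\|v\|}{M}.$$
Hence $M^2\le24S^2\big(\|v\|^2+\|v\|\,\|\Delta v\|\big)$. The two terms in parentheses are at most $\lambda^{-1/2}\|v\|_\lambda^2$ and $\frac12\lambda^{-1/2}\|v\|_\lambda^2$, respectively. □

**Lemma A.2.** $\mathbb EZ^2\le K/n$.

*Proof.* The inner product space $(V,\|\cdot\|_\lambda)$ embeds isometrically in $L^2\times L^2$, so it is separable. Gram–Schmidt gives an orthonormal sequence $(e_k)$ with dense span. Lemma A.1, applied to $v=\sum_{k\le N}e_k(\boldsymbol x)e_k$ at the point $\boldsymbol x$, gives $\sum_{k\le N}e_k(\boldsymbol x)^2\le K$ for all $N$ and $\boldsymbol x$. The same lemma shows that $P_n-P$ is a continuous linear functional, so its squared norm is $Z^2=\sum_k\{(P_n-P)e_k\}^2$. By independence,
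$$\mathbb EZ^2=\frac1n\sum_k\mathrm{Var}_{g_0}(e_k)\le\frac1n\,P\Big(\sum_ke_k^2\Big)\le\frac Kn.\qquad\square$$

*Proof of Theorem 3.1.* Write $D=D_{sKL}(\hat g,g_0)$, $h=\hat g-g_0$ and $u=h-Ph\in V$. Differentiating $L(\hat g+tv)$ at $t=0$ gives
$$\int ve^{\hat g}+2\lambda\int\Delta\hat g\,\Delta v=P_nv\qquad\text{for all }v\in V.\tag{4}$$

Taking $v=1$ shows that $\int e^{\hat g}=1$. The function $\Lambda(t)=\log\int e^{g_0+th}$ therefore satisfies $\Lambda'(1)-\Lambda'(0)=D$, and $\Lambda''(t)=\mathrm{Var}_{g_0+th}(h)$. By Assumption 2,
$$D=\int_0^1\mathrm{Var}_{g_0+th}(h)\,dt\ge c\,\mathrm{Var}_{g_0}(h)\ge ca\|u\|^2.\tag{5}$$

Taking $v=h$ in (4) and subtracting $Ph$ gives $D+2\lambda\int\Delta\hat g\,\Delta h=(P_n-P)u$. Since $2\,\Delta\hat g\,\Delta h\ge(\Delta h)^2-(\Delta g_0)^2$ and $\Delta h=\Delta u$,
$$D+\lambda\|\Delta u\|^2\le Z\|u\|_\lambda+\lambda\|\Delta g_0\|^2 .$$
By (5), the left side is at least $D/2+b\|u\|_\lambda^2$. Thus
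$$\frac D2\le Z\|u\|_\lambda-b\|u\|_\lambda^2+\lambda\|\Delta g_0\|^2\le\frac{Z^2}{4b}+\lambda\|\Delta g_0\|^2,$$
which is (2). Lemma A.2 and Markov's inequality give (3). □

## B Proof of Proposition 3.2

The proposition is the case $g_n=g_0$ of the following lemma. Its proof is a standard localization by convexity (see, e.g., Hjort and Pollard, 1993).

**Lemma B.1.** *Let $g_0$ be bounded, $\lambda\to0$ and $n\lambda\to\infty$. Suppose that there are nonrandom $g_n\in V$ such that, for large $n$,*
$$\|g_n-g_0\|_\infty\le1,\qquad\|g_n-g_0\|^2+\lambda\|\Delta g_n\|^2=o(\lambda^{1/2}).$$
*Then, with probability tending to one, $\hat g$ and $g_*$ belong to $B_0=\{g:\|g-g_0\|_\infty\le2\}$. On this set the variance inequality holds with $c=e^{-4}$.*

*Proof.* Each of $\hat g$ and $g_*$ minimizes over $V$ a convex functional
$$F(g)=-(P_n-P)g+P\rho(g-g_0)+\lambda\|\Delta g\|^2,$$
with $\rho(s)=e^s-1-s$ and $\rho(s)=s^2/2$, respectively. In both cases $s^2/4\le\rho(s)\le2s^2$ for $|s|\le2$.

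Let $v\in V$ with $\|v\|_\infty=1$. Using $(p+q)^2\ge q^2/2-p^2$, we obtain
$$F(g_n+v)-F(g_n)\ge\beta\|v\|_\lambda^2-Z\|v\|_\lambda-\varepsilon_n,$$
where $\beta=\min\{a/8,1/2\}$ and $\varepsilon_n=\frac94P\{(g_n-g_0)^2\}+2\lambda\|\Delta g_n\|^2=o(1/K)$.

By Lemma A.1, $\|v\|_\lambda\ge K^{-1/2}$. By Lemma A.2, the event $Z\le\beta K^{-1/2}/2$ has probability $1-O(1/(n\lambda))$. On this event and for large $n$, the difference above is at least $\beta/(2K)-\varepsilon_n>0$ for all such $v$. By convexity, every minimizer of $F$ is within supremum distance $1$ of $g_n$, and so lies in $B_0$.

Finally, $e^g/\int e^g\ge e^{-4}f_0$ for $g\in B_0$. The variance inequality follows because a variance is the least mean squared distance to a constant. □

## C Proof of Proposition 3.3

Write $h=\hat g-g_0$ and $D=D_{sKL}(\hat g,g_0)=P\{h(e^h-1)\}$. Neither (4) nor (5) uses $g_0\in V$.

*Part (i).* Fix $g\in C_c^\infty(\Omega)\subset V$ with $\|g\|_\infty\le\|g_0\|_\infty$. Put $y=g-g_0$, $v=h-y\in V$ and $u=v-Pv$. Equation (4) gives, as in Appendix A,
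$$D+\lambda\|\Delta u\|^2\le Z\|u\|_\lambda+\lambda\|\Delta g\|^2+P\{(e^h-1)y\}.$$
Considering separately the cases $|h|\ge2|y|$ and $|h|<2|y|$ shows that
$$(e^h-1)y\le\tfrac12h(e^h-1)+2e^{4\|g_0\|_\infty}y^2 .$$
By (5), we also have $a\|u\|^2\le\mathrm{Var}_{g_0}(v)\le2D/c+2P(y^2)$. Completing the square as before yields
$$D\le C\big(Z^2+\lambda\|\Delta g\|^2+\|g-g_0\|^2\big),$$
with $C$ depending only on $c$ and $\|g_0\|_\infty$. For fixed $g$, the first two terms tend to zero in probability. The third can be made arbitrarily small by the choice of $g$.

*Part (ii).* The mechanism is the boundary bias known for smoothing splines (Rice and Rosenblatt, 1983). For $k\ge1$, let $\psi_k=\sqrt2\cos(k\pi x_1)\in V$ and $\eta_k=k^2\pi^2$. The coefficient $\gamma_k=\int g_0\psi_k$ equals $-2\sqrt2/\eta_k$ for odd $k$ and $0$ for even $k$. Set
$$N=\lfloor\lambda^{-1/4}\rfloor,\qquad g_n=\int g_0+\sum_{k\le N}\gamma_k\psi_k .$$
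Then $\|g_n-g_0\|_\infty=O(1/N)$ and
$$\|g_n-g_0\|^2+\lambda\|\Delta g_n\|^2=O(N^{-3}+\lambda N)=O(\lambda^{3/4}).$$
By Lemma B.1, with probability tending to one, Assumption 2 holds in its original form and $\|h\|_\infty\le2$.

Two applications of (F2) give $\int\Delta\hat g\,\Delta\psi_k=\eta_k^2\int\hat g\,\psi_k$. So (4) with $v=\psi_k$ reads
$$2\lambda\eta_k^2\gamma_k=(P_n-P)\psi_k-\int(e^{\hat g}-f_0)\psi_k-2\lambda\eta_k^2\int h\psi_k .$$
For $k\le N$ we have $\lambda\eta_k^2\le\pi^4$. Squaring, summing and using Bessel's inequality,
$$32\lambda^2\sum_{k\le N,\ k\text{ odd}}\eta_k^2\le3\sum_{k\le N}\{(P_n-P)\psi_k\}^2+3\|e^{\hat g}-f_0\|^2+12\pi^8\|h\|^2 .$$

The left side is of exact order $\lambda^2N^5\asymp n^{-1/2}$. The sum on the right has expectation at most $2N/n=O(n^{-5/6})$. When $\|h\|_\infty\le2$, the last two terms are at most a constant times $\|h\|^2$, and $\|h\|^2\le e^2D/a$. Hence $D\ge\kappa n^{-1/2}$ with probability tending to one, whereas (3) would give $D=O_P(n^{-2/3})$. □
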